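\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{defin}{Definition}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]

\def\K{\mathcal{K}}
\def\Ki{\K_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\PP{\mathcal{P}}
\def\NN{\mathcal{N}}
\def\mer{\hfill $\circ$}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{Sharp regularity conditions for the characterization\\ of strong iISS in time-varying impulsive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For time-varying impulsive systems, strong integral input-to-state stability (iISS) is known to be equivalent to strong zero-input global uniform asymptotic stability (0-GUAS) together with the uniformly bounded-energy input bounded-state (UBEBS) property. The known result requires, among other things, a Lipschitz flow map and a continuous jump map, uniformly in time. We prove the equivalence under a weaker condition, called tameness, which is imposed on flows and jumps separately and lets solutions depend discontinuously on initial states and inputs. Under a short-time growth bound, this condition cannot be weakened: every flow map or jump map that is not tame appears, after at most two state variables are added, in a family of systems for which the equivalence fails although the rest of the dynamics is tame. In particular, the Lipschitz hypothesis can be replaced by a one-sided Osgood condition or, for continuous time-invariant flows, by forward uniqueness. A scalar time-invariant example shows that no concave non-Osgood modulus of continuity suffices.
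\end{abstract}

\section{Introduction}

The state of an impulsive system follows a differential equation, given by the flow map, and is reset at prescribed isolated times according to the jump map. Its stability properties are called weak when decay is measured by elapsed time, as in \cite{HLT}, and strong when it is measured by elapsed time plus the number of jumps.

Integral input-to-state stability (iISS) \cite{Sontag} bounds the state by a decaying function of the initial state and by the energy of the input. Angeli, Sontag and Wang \cite{ASW} showed that, for time-invariant differential equations, iISS splits into zero-input global uniform asymptotic stability (0-GUAS) and the uniformly bounded-energy input bounded-state (UBEBS) property. Time-varying and switched systems were treated in \cite{HM18}. For impulsive systems, Haimovich, Mancilla-Aguilar and Cardone \cite{HMC} proved that
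\begin{equation}\label{eq:char}
\text{strong iISS}\iff\text{strong 0-GUAS and UBEBS}
\end{equation}
when both maps obey a growth bound, are continuous in the input at zero, and are locally Lipschitz in the state under zero input, all uniformly in time. The weak analogue of (\ref{eq:char}) is false \cite{HMnon}.

To our knowledge, the most general version of (\ref{eq:char}) is \cite[Thm.~3.1]{HM20}. It covers families of systems and replaces Lipschitz continuity of the jump map by uniform continuity on bounded sets, keeping the other hypotheses. For abstract, possibly infinite-dimensional systems with unique solutions, \cite[Thm.~3.1]{MRH} gives the elapsed-time version when trajectories depend continuously on the input, uniformly in the initial time. There are also versions for time-invariant hybrid systems \cite{NKG,LR,WLR}. In all these results the regularity hypotheses are sufficient conditions. Robustness to integrable perturbations of non-Lipschitz differential equations is itself a classical subject \cite{Vrkoc,CY}.

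This paper determines how much regularity (\ref{eq:char}) requires of each map. We call a short piece of trajectory a fault if it uses very little input energy but cannot be imitated, under zero input, from some very close initial state. The hypotheses of \cite{HMC,HM20} exclude faults altogether. We show that faults are harmless unless they recur with bounded gaps, form a cascade issuing from the origin, or occur at the origin (Theorem~\ref{thm:suf}). Conversely, under a short-time growth bound, every map with one of these three configurations yields a counterexample to (\ref{eq:char}), in the form of a family of systems with at most two additional states (Theorem~\ref{thm:nec}). Section~\ref{sec:prev} gives explicit conditions on the maps, recovers the theorems of \cite{HMC,HM20}, and shows that the Osgood condition is the threshold among concave moduli of continuity.

When faults are present, trajectories cannot be compared by the Gronwall-type estimates of \cite{HMC,HM20}. We pass instead to limits of sequences of trajectory pieces, in the spirit of limiting equations \cite{Artstein}, and apply Baire's theorem on a minimal set of the shift.

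\textbf{Notation.} $|\cdot|$ is the Euclidean norm, $B_R$ is the closed ball of radius $R$ about the origin, $\N=\{1,2,\dots\}$ and $\sat(v)=\min\{1,\max\{0,v\}\}$. The class $\K$ consists of the continuous, strictly increasing functions on $\R_{\ge0}$ that vanish at $0$, and $\Ki$ of the unbounded ones. A continuous $\beta$ is in $\KL$ if $\beta(\cdot,t)\in\Ki$ for each $t$ and $\beta(r,\cdot)$ decreases to zero for each $r$. A map $\Phi$ has modulus $\omega$ if $|\Phi(\xi)-\Phi(\zeta)|\le\omega(|\xi-\zeta|)$ for all $\xi,\zeta$.

\section{Problem Statement}

\subsection{Impulsive systems}

As in \cite{HM20}, we consider a family $\Sigma=\{(\sigma_\lambda,f_\lambda,g_\lambda)\}_{\lambda\in\Lambda}$ of systems
\begin{subequations}
\begin{align}
\dot x(t)&=f_\lambda(t,x(t),u(t)), && t\notin\sigma_\lambda,\label{eq:flow}\\
x(t)&=x(t^-)+g_\lambda(t,x(t^-),u(t)), && t\in\sigma_\lambda.\label{eq:jump}
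\end{align}
\end{subequations}
Here $f_\lambda,g_\lambda:\R_{\ge0}\times\R^n\times\R^m\to\R^n$, the set $\sigma_\lambda\subset\R_{>0}$ has finitely many points in each bounded interval, and the input $u$ is measurable and locally bounded. In \cite{HMC}, only $\sigma_\lambda$ depends on $\lambda$.

We keep the blanket assumption of \cite{HMC} that $(t,\xi)\mapsto f_\lambda(t,\xi,u(t))$ is a Carath\'eodory function for each $\lambda$ and $u$. Solutions of (\ref{eq:flow}) then exist locally, forward and backward, and can be continued while they remain bounded \cite[Sec.~I.5]{Hale}. They need not be unique.

A \emph{solution} of $\Sigma$ on $[s,t]$, $0\le s\le t$, with index $\lambda$ and input $u$, is a right-continuous function that solves (\ref{eq:flow}) between impulse times, is continuous off $\sigma_\lambda$, and has a left limit satisfying (\ref{eq:jump}) at each point of $\sigma_\lambda\cap(s,t]$. These are the restrictions of maximal solutions to compact intervals.

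\subsection{Stability definitions}

Given a \emph{gain} $(\rho_1,\rho_2)\in\Ki\times\Ki$, we associate with each solution the quantities
\begin{align*}
\theta(s,t)&=t-s+\#\big(\sigma_\lambda\cap(s,t]\big),\\
E(s,t)&=\int_s^t\rho_1(|u(\tau)|)\,d\tau+\sum_{\tau\in\sigma_\lambda\cap(s,t]}\rho_2(|u(\tau)|).
\end{align*}
Both are additive over adjacent intervals. We call $E$ the energy.

\begin{defin}[\cite{HMC,HM20}]
The family $\Sigma$ is
\begin{enumerate}[a)]
\item strongly 0-GUAS if, for some $\beta\in\KL$, all zero-input solutions satisfy
\begin{equation}\label{eq:guas}
|x(t)|\le\beta(|x(s)|,\theta(s,t));
\end{equation}
\item UBEBS if, for some gain, $\alpha\in\Ki$ and $c_0\ge0$, all solutions satisfy $\alpha(|x(t)|)\le|x(s)|+E(s,t)+c_0$;
\item strongly iISS if, for some gain, $\alpha\in\Ki$ and $\beta\in\KL$, all solutions satisfy
\begin{equation}\label{eq:iiss}
\alpha(|x(t)|)\le\beta(|x(s)|,\theta(s,t))+E(s,t).
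\end{equation}
\end{enumerate}
\end{defin}

\begin{remark}\label{rem:M}
UBEBS with a given gain is equivalent to finiteness, for all $r$, of
\[
M(r)=\sup\{|x(t)|:\ |x(s)|\le r,\ E(s,t)\le r\}.
\]
Indeed, if $M$ is finite, take $c_0=1$ and $\alpha\in\Ki$ with $\alpha^{-1}(r+1)\ge M(r)$. The implication $\Rightarrow$ in (\ref{eq:char}) therefore holds for every family. \mer
\end{remark}

\section{Characterization of Strong iISS}

\subsection{Main results}

Our hypothesis concerns the elementary pieces of trajectories. Fix $\nu\in\Ki$.

\begin{defin}
A \emph{flow step} $P$ with index $\lambda$ is an absolutely continuous solution $x$ of $\dot x=f_\lambda(\tau,x,u)$ on an interval $[s,t]$ with $0<t-s\le1$, together with its input. Its start, end and cost are
\[
P^-=x(s),\quad P^+=x(t),\quad \cost P=\int_s^t\nu(|u|)\,d\tau .
\]
A \emph{jump step} $P$ with index $\lambda$ is given by a time $t>0$, a start $P^-$ and an input value $\mu$. Its interval is $[t,t]$, its end is $P^+=P^-+g_\lambda(t,P^-,\mu)$, and $\cost P=|\mu|$.

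A flow step \emph{occurs in} $\Sigma$ if $\sigma_\lambda\cap(s,t)=\emptyset$, and a jump step occurs in $\Sigma$ if $t\in\sigma_\lambda$. For any step $P$ and $\delta>0$, put
\[
D_\delta(P)=\sup_{|\xi-P^-|\le\delta}\ \inf_{Z}|Z^+-P^+|,
\]
where $Z$ ranges over the zero-input steps that start at $\xi$ and have the index and interval of $P$, and $\inf\emptyset=\infty$. We call $P$ an \emph{$(r,d,\delta)$-fault} if
\[
|P^-|\le r,\qquad \cost P\le\delta,\qquad D_\delta(P)>d.
\]
\end{defin}

A fault remains a fault when $r$ or $\delta$ is increased or $d$ is decreased.

\begin{defin}\label{def:tame}
Let $\PP$ be a set of steps of one kind (flow or jump), and let $\PP_R$ consist of those whose states all lie in $B_R$. A \emph{pattern} is a finite or infinite sequence of triples $(r_k,d_k,L_k)$ of positive rationals. A \emph{$\delta$-realization} of a pattern of length $K$ consists of steps $P_1,\dots,P_K$ with a common index and intervals $[s_k,t_k]$, such that $P_k$ is an $(r_k,d_k,\delta)$-fault and
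\[
s_{k+1}<s_k,\qquad 0\le s_k-t_{k+1}\le L_k\qquad(k<K).
\]
Thus the steps are numbered backward in time. A pattern is \emph{realizable in} $\PP_R$ if each of its finite initial parts has a $\delta$-realization in $\PP_R$ for every $\delta>0$. The set $\PP$ is \emph{tame} if, for every $R\in\N$, none of the following holds in $\PP_R$:
\begin{enumerate}[(P1)]
\item a constant infinite pattern is realizable;
\item an infinite pattern with $r_k\to0$ is realizable;
\item for some $d$, the one-term pattern $(r,d,1)$ is realizable for every $r$.
\end{enumerate}
The set $\PP$ is \emph{fault-free} if for all $R,d>0$ there is $\delta>0$ such that $\PP_R$ contains no $(R,d,\delta)$-fault.
\end{defin}

Fault-free sets are tame, and so are subsets of tame sets. For jump steps, $\nu$ plays no role. We say that the maps $\{f_\lambda\}$ are tame if the set of all their flow steps is tame for some $\nu$, and that the maps $\{g_\lambda\}$ are tame if the set of all their jump steps is. These two properties do not involve the impulse times.

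\begin{teo}\label{thm:suf}
Suppose that the flow steps occurring in $\Sigma$ form a tame set for some $\nu\in\Ki$, and that the jump steps occurring in $\Sigma$ form a tame set. Then $\Sigma$ is strongly iISS if and only if it is strongly 0-GUAS and UBEBS. In that case, if $(\rho_1,\rho_2)$ is a UBEBS gain, then $(\max\{\rho_1,\nu\},\rho_2)$ is an iISS gain.
\end{teo}

For the converse we assume a short-time growth bound: there are $a,\nu_0\in\Ki$ such that, with costs computed using $\nu_0$,
\begin{equation}\label{eq:B}
\begin{aligned}
|P^+|&\le a(|P^-|+\cost P+1)&&\text{for all steps},\\
|P^+|&\le a(|P^-|)&&\text{for zero-input steps}.
\end{aligned}
\end{equation}
For flows this holds, for instance, if $|f_\lambda(t,\xi,\mu)|\le C(|\xi|+\nu_0(|\mu|))$.

\begin{teo}\label{thm:nec}
\begin{enumerate}[a)]
\item Let the flow maps $\{f_\lambda\}$ satisfy (\ref{eq:B}) and not be tame. Then there is a family on $\R^{n+1}$, with flow maps of the form $(f_\lambda,0)$, that is strongly 0-GUAS and UBEBS but not strongly iISS for any gain. Its jump maps have a common modulus of class $\Ki$ in the state and input, so that its jump steps are fault-free.
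\item Let the jump maps $\{g_\lambda\}$ satisfy (\ref{eq:B}) and not be tame. Then there is a family on $\R^{n+2}$, with jump maps of the form $(g_\lambda,0,0)$, that is strongly 0-GUAS and UBEBS but not strongly iISS for any gain. The flow steps occurring in it are fault-free.
\end{enumerate}
\end{teo}

The given maps are not modified or shifted in time, and they do not depend on the added states. Together, the theorems identify the exact class of maps for which (\ref{eq:char}) can be guaranteed.

\begin{cor}
Flow maps $\{f_\lambda\}$ satisfying (\ref{eq:B}) are tame if and only if (\ref{eq:char}) holds for every family whose flow maps are obtained from the $f_\lambda$ by appending zero components and whose occurring jump steps are tame. The same is true with flows and jumps interchanged.
\end{cor}
\begin{IEEEproof}
Appending constant states increases $D_\delta$ by at most $\delta$, and hence preserves tameness. Now apply Theorems~\ref{thm:suf} and~\ref{thm:nec}.
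\end{IEEEproof}

\subsection{Intermediate results}

We begin with a standard fact.

\begin{lema}\label{lem:KL}
Let $b(r,T)\ge0$ be nondecreasing in $r$ and nonincreasing in $T$. If $b(\cdot,0)$ is bounded by a $\Ki$ function and $b(r,T)\to0$ as $T\to\infty$ for each $r$, then $b\le\beta$ for some $\beta\in\KL$.
\end{lema}
\begin{IEEEproof}
Take
\[
\beta(r,T)=re^{-T}+\int_1^2\!\!\int_0^1 b(vr,\max\{T-w,0\})\,dw\,dv .
\]
Averaging makes $\beta$ continuous, and the other properties follow from monotonicity.
\end{IEEEproof}

The next lemma reduces iISS to a statement about inputs of small energy. Its proof uses the argument of \cite{HM18,HMC} that a long interval contains a long subinterval of small energy.

\begin{lema}\label{lem:small}
Let $\Sigma$ be UBEBS with gain $(\rho_1,\rho_2)$. Suppose that for all $R\in\N$ and $\varepsilon>0$ there are $\delta,T>0$ such that every solution with values in $B_R$ and $E(s,t)\le\delta$ satisfies
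\begin{equation}\label{eq:star}
\big(|x(s)|\le\delta\ \text{ or }\ \theta(s,t)\ge T\big)\ \Rightarrow\ |x(t)|\le\varepsilon .
\end{equation}
Then $\Sigma$ is strongly iISS with gain $(\rho_1,\rho_2)$.
\end{lema}
\begin{IEEEproof}
Using (\ref{eq:star}) with $R\ge M(1)$, we see that $M(r)\to0$ as $r\to0$. Hence $M\le\gamma$ for some $\gamma\in\Ki$. Let $b(r,T)$ be the supremum of $|x(t)|$ over the solutions with
\[
|x(s)|\le r,\quad \theta(s,t)\ge T,\quad |x(t)|>\gamma(E(s,t)),
\]
where $\sup\emptyset=0$. For such a solution and $\tau\in[s,t]$, the bound $|x(t)|\le\gamma(\max\{|x(\tau)|,E(\tau,t)\})$ forces
\begin{equation}\label{eq:back}
|x(t)|\le\gamma(|x(\tau)|).
\end{equation}
Taking $\tau=s$ gives $b(r,T)\le\gamma(r)$ and $E(s,t)<r$. The solution therefore stays in $B_{\gamma(r)}$.

Given $\varepsilon>0$, take $\delta,T$ from (\ref{eq:star}) with $R\ge\gamma(r)$, and an integer $N>r/\delta$. Suppose $\theta(s,t)\ge N(T+1)$. Let $\tau_0=s$, and let $\tau_j$ be the first time with $\theta(\tau_{j-1},\tau_j)\ge T$. Since $\theta(\tau_{j-1},\tau_j)\le T+1$, we have $\tau_N\le t$. For some $j\le N$ we have $E(\tau_{j-1},\tau_j)\le\delta$. Then $|x(\tau_j)|\le\varepsilon$, and (\ref{eq:back}) gives $|x(t)|\le\gamma(\varepsilon)$.

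Thus $b(r,\cdot)$ tends to zero, and Lemma~\ref{lem:KL} provides $\beta\ge b$. Every solution satisfies
\[
\gamma^{-1}(|x(t)|)\le\gamma^{-1}\big(\beta(|x(s)|,\theta(s,t))\big)+E(s,t),
\]
which has the form (\ref{eq:iiss}).
\end{IEEEproof}

We now describe limits of solutions whose energy tends to zero. Fix $R\in\N$ and a gain with $\rho_1\ge\nu$. Cut each solution at the impulse times and at the integers. This splits it into finitely many steps occurring in $\Sigma$, which we number backward in time.

Each step contributes at most $1$ to $\theta$. Any three consecutive steps contribute at least $1$, because if none of them is a jump, then the middle one joins two consecutive integers.

The \emph{record} of a step $P$ in $B_R$ consists of its kind and the numbers
\[
c^-=|P^-|,\quad c^+=|P^+|,\quad c^{(i)}=\min\{1,D_{1/i}(P)\},\ i\in\N.
\]
It is a point $c$ of the compact metrizable space
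\[
C=\{\text{flow},\text{jump}\}\times[0,R]^2\times[0,1]^{\N}.
\]
The function $\Delta(c)=\inf_i c^{(i)}$ is upper semicontinuous on $C$.

A \emph{limit string} is a point $(c_1,\dots,c_\ell)\in C^\ell$ that is a limit of records of $\ell$ consecutive steps $P_1,\dots,P_\ell$ of solutions in $B_R$ whose energies tend to zero. Limit strings of a given length form a closed set, and a block of consecutive entries of a limit string is again a limit string.

\begin{lema}\label{lem:str}
Let (\ref{eq:guas}) hold and let $(c_1,\dots,c_\ell)$ be a limit string.
\begin{enumerate}[i)]
\item If $\Delta(c_j)=0$ for all $j$, then $c_1^+\le\beta(c_\ell^-,\lfloor\ell/3\rfloor)$.
\item Let $j_1<\dots<j_K$ label entries of the same kind. A pattern of length $K$ with $r_k>c_{j_k}^-$, $d_k<\Delta(c_{j_k})$ and, for $k<K$, $L_k\ge j_{k+1}-j_k$ is realizable by steps of that kind that lie in $B_R$ and occur in $\Sigma$.
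\end{enumerate}
\end{lema}
\begin{IEEEproof}
i) Let $0<\eta_0<1$. For $j=1,\dots,\ell$ in turn, choose $i_j$ with $c_j^{(i_j)}<\eta_{j-1}$ and put $\eta_j=1/i_j$. All sufficiently close approximating blocks $P_1,\dots,P_\ell$ satisfy $D_{\eta_j}(P_j)<\eta_{j-1}$. Starting at $P_\ell^-$, we can therefore concatenate zero-input steps $Z_\ell,\dots,Z_1$, on the intervals of $P_\ell,\dots,P_1$, with $|Z_j^+-P_j^+|<\eta_{j-1}$.

We claim that $|Z_1^+|\le\beta(|P_\ell^-|,\lfloor\ell/3\rfloor)$. This is (\ref{eq:guas}) applied to the concatenation, with two possible adjustments. If $Z_\ell$ is a jump, prepend a zero-input flow ending at $P_\ell^-$ and let its duration tend to zero. If $Z_1$ is a flow step ending at an impulse time, take the limit from the left. Hence
\[
|P_1^+|\le\beta(|P_\ell^-|,\lfloor\ell/3\rfloor)+\eta_0 .
\]
Pass to the limit along the approximating blocks, and then let $\eta_0\to0$.

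ii) Given $\delta>0$, choose $i>1/\delta$. Since $c_{j_k}^{(i)}>d_k$, close approximating blocks satisfy $D_\delta(P_{j_k})>d_k$ and $|P_{j_k}^-|<r_k$. Their costs tend to zero with the energy, because $\rho_1\ge\nu$ and $\rho_2\in\Ki$. Each step lasts at most one unit of time, so the gaps are at most $L_k$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:suf}}

By Remark~\ref{rem:M}, only one implication requires proof. Assume (\ref{eq:guas}) and UBEBS. Replacing $\rho_1$ by $\max\{\rho_1,\nu\}$ preserves UBEBS, so let $\rho_1\ge\nu$. It suffices to verify the hypothesis of Lemma~\ref{lem:small}.

Suppose that it fails for some $R$ and $\varepsilon$. For each $i\in\N$ there is then a solution $x^i:[s^i,t^i]\to B_R$ with energy at most $1/i$ and $|x^i(t^i)|>\varepsilon$, such that
\[
|x^i(s^i)|\le1/i\quad\text{or}\quad\theta(s^i,t^i)\ge i .
\]
Pass to a subsequence along which the number of steps is either a constant $N$ or tends to $N=\infty$, and along which the record of the $j$th step converges, to $c_j$ say, for each $j$. Every finite block of $(c_j)$ is a limit string, and
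\[
c_1^+\ge\varepsilon,\qquad c_{j+1}^+=c_j^- .
\]
If $N$ is finite, then $\theta(s^i,t^i)\le N$, so $x^i(s^i)\to0$. In that case $N\ge1$ and $c_N^-=0$.

\emph{Step 1: $\inf_j c_j^->0$.} Suppose not, and let $J=\{j:\Delta(c_j)>0\}$. Take any $\ell$ with $\beta(c_\ell^-,0)<\varepsilon$. By Lemma~\ref{lem:str}i), $J$ meets $\{1,\dots,\ell\}$. Let $j$ be the largest element of the intersection. Then
\[
c_j^-\le\beta(c_\ell^-,0).
\]
For $j=\ell$ this holds because $\beta(r,0)\ge r$. For $j<\ell$ it follows from Lemma~\ref{lem:str}i) applied to $(c_{j+1},\dots,c_\ell)$. Consequently, $\inf_{j\in J}c_j^-=0$.

If $c_j^-=0$ for some $j\in J$, then Lemma~\ref{lem:str}ii) gives (P3). Otherwise, $J$ contains an increasing sequence $(j_k)$ of indices of entries of one kind, with $c_{j_k}^-\to0$. Choose rationals $r_k>c_{j_k}^-$ tending to zero, positive rationals $d_k<\Delta(c_{j_k})$, and $L_k=j_{k+1}-j_k$. Lemma~\ref{lem:str}ii) now gives (P2). Both cases contradict tameness.

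\emph{Step 2: recurrent faults.} By Step~1, $N=\infty$ and $c_j^+\ge\eta$ for all $j$ and some $\eta>0$. Let $S$ be the left shift on the compact space $C^{\N}$. By Zorn's lemma, the closure of the orbit of $(c_j)$ contains a nonempty closed set $Y$ with $SY\subset Y$ that is minimal with these properties. For each $w\in Y$, all finite blocks of $w$ are limit strings, and $w_j^+\ge\eta$ for all $j$.

Choose $\ell$ with $\beta(R,\lfloor\ell/3\rfloor)<\eta$. By Lemma~\ref{lem:str}i), every $w\in Y$ has $\Delta(w_j)>0$ for some $j\le\ell$. Thus $Y$ is covered by the countably many closed sets
\[
\{w\in Y:\ w_j\text{ is of kind }\kappa,\ \Delta(w_j)\ge1/i\},
\]
where $j\le\ell$, $i\in\N$ and $\kappa\in\{\text{flow},\text{jump}\}$. By Baire's theorem, one of them contains a nonempty set $U$ that is open in $Y$. Fix the corresponding $j,i,\kappa$.

We finish with Birkhoff's recurrence argument (see \cite[Ch.~1]{Furst}). The points of $Y$ whose orbit never meets $U$ form a closed, invariant, proper subset of $Y$, which must be empty. By compactness, there is $L\in\N$ such that every orbit in $Y$ meets $U$ in fewer than $L$ shifts. Hence any $w\in Y$ has infinitely many entries of kind $\kappa$ with $\Delta\ge1/i$, whose consecutive indices differ by at most $L$. By Lemma~\ref{lem:str}ii), the constant pattern $(R+1,1/(2i),L)$ is realizable. This is (P1), and it contradicts tameness. \hfill\IEEEQED

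\subsection{Proof of Theorem~\ref{thm:nec}}

An added state $p$ will act as a flag that survives only if the trajectory reproduces each fault. Inputs of arbitrarily small energy can keep the flag raised, whereas the zero input cannot.

\emph{Step 1: removing the dependence on $\nu$.} This step is needed only in case a). There are countably many pairs formed by an $R\in\N$ and a finite pattern. For each pair that fails to be realizable for some $\nu$, choose one such function, and list the chosen functions as $\nu_1,\nu_2,\dots$ The series
\[
\nu_*(r)=r+\sum_l 2^{-l}\nu_l(r)/\nu_l(l)
\]
converges uniformly on bounded sets. Hence $\nu_*\in\Ki$, and $\nu_l\le C_l\nu_*$ for some $C_l\ge1$. A $(\delta/C_l)$-realization for $\nu_*$ is a $\delta$-realization for $\nu_l$. So every pair that is realizable for $\nu_*$ is realizable for all $\nu$. Since tameness fails for $\nu_*$, one of (P1)--(P3) holds for all $\nu$, with the same $R$ and the same patterns.

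\emph{Step 2: alternative (P3).} There are $(\delta,d,\delta)$-faults $P$ for every $\delta$ and $\nu$. By (\ref{eq:B}), zero-input steps from $B_{2\delta}$ on the interval $[s,t]$ of $P$ exist and end in $B_{a(2\delta)}$. Thus $|P^+|>d/2$ for small $\delta$. We build one system for each such fault.

In case a), place impulses at $s$ (if $s>0$), at $t$, and at the positive integers outside $[s,t]$, and let each impulse reset the whole state to zero. In case b), place a single impulse at $t$ and let the whole state $X$ flow by $\dot X=-X$. By (\ref{eq:B}), both families are strongly 0-GUAS and UBEBS. If (\ref{eq:iiss}) held, the faults for $\nu=\rho_1$ would give
\[
\alpha(d/2)\le\beta(\delta,0)+\delta+\rho_2(\delta)
\]
for all small $\delta$, which is impossible.

\emph{Step 3: the flag.} From now on, fix a realizable infinite pattern that is constant or has $r_k\to0$. Consider any $\delta$-realization $P_1,\dots,P_K$ in $B_R$ of its first $K\ge2$ terms, with $\delta\le\min\{1,r_1,\dots,r_K\}$. Write $\zeta_k=P_k^-$ and $y_k=P_k^+$. Choose $\xi_k$ with $|\xi_k-\zeta_k|\le\delta$ such that every zero-input step from $\xi_k$, with the index and interval of $P_k$, ends farther than $d_k$ from $y_k$. Note that $|\xi_k|\le2r_k$. Define
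\begin{align*}
W_k(p)&=r_k\sat(p/r_k),\\
Q_k(x,p)&=W_k(p)\sat(1-|x-y_k|/d_k),\\
A_k(q)&=\Big(\sat\Big(\frac{2q}{r_{k+1}}\Big)\xi_k,\ r_k\sat\Big(\frac{2q}{r_{k+1}}-1\Big)\Big).
\end{align*}
These maps have the following properties.
\begin{enumerate}[(F1)]
\item $Q_k(y_k,r_k)=W_k(r_k)=r_k$ and $A_k(r_{k+1})=(\xi_k,r_k)$.
\item If $(x,p)$ is a value of $A_k$, then $p=0$ or $x=\xi_k$. Hence $Q_k(Z^+,p)=0$ for every zero-input step $Z$ from $x$ with the index and interval of $P_k$.
\item The maps vanish at the origin, are bounded by $3r_k$, and have a modulus of class $\Ki$ that is independent of $k$ and of the realization.
\end{enumerate}
For the last assertion, note that the maps have Lipschitz constants $C_k$ determined by the pattern alone. Since the pattern is constant or $r_k\to0$, the bounded nondecreasing function $v\mapsto\sup_k\min\{C_kv,6r_k\}$ tends to zero as $v\to0$.

\emph{Step 4: case a).} For each admissible triple $(K,\nu,\delta)$, choose a realization, with index $\lambda$ say. We build a system with state $X=(x,p)$ and flow map $(f_\lambda,0)$. Its impulse times are the positive $s_k$, the $t_k$, and the positive integers outside $\bigcup_k[s_k,t_k]$. Every interval $(s,s+1]$ contains one of them. The state after a jump is
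\begin{itemize}
\item $(0,Q_k(x,p))$ at $t_k$, for $2\le k\le K$;
\item $(0,W_k(p))$ at the integers in $(t_k,s_{k-1})$, for $2\le k\le K$;
\item $A_k(p)+\big(\sat(|\mu|/\delta)(\zeta_k-\xi_k),0\big)$ at $s_k$, for $k<K$, where $\mu$ is the input value;
\item $0$ at all other times.
\end{itemize}
If $t_{k+1}=s_k$, the first and third rules are composed, in that order. The input term is $1$-Lipschitz, so (F3) gives a common modulus for all the jump maps. All states after a jump lie in a fixed ball. By (\ref{eq:B}) and Remark~\ref{rem:M}, the family is UBEBS.

Consider a zero-input solution. By (\ref{eq:B}), the flow preserves $x=0$, and so the origin is invariant. If the solution starts outside $[s_K,s_1)$, its first jump sends it to zero. If it starts in $[s_k,s_{k-1})$, then it takes a value of $A_{k-1}$ at $s_{k-1}$. It vanishes at $t_{k-1}$, by (F2) or, if $k=2$, by the last rule. Before vanishing, it undergoes at most two nonconstant flow steps, one application of $A_{k-1}$, and operations that do not increase the norm. Hence
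\begin{equation}\label{eq:GS}
|X(t)|\le\gamma(|X(s)|)
\end{equation}
for some $\gamma\in\Ki$ common to the whole family.

A solution starting in $[s_k,s_{k-1})$ is bounded by $\gamma(3r_k+3r_{k-1})$ once $\theta\ge1$, and is zero once $\theta\ge2L_{k-1}+6$. For each $\varepsilon>0$, the numbers $L_{k-1}$ with $\gamma(3r_k+3r_{k-1})>\varepsilon$ are bounded, because either the pattern is constant or there are finitely many such $k$. Thus zero-input solutions tend to zero uniformly as $\theta\to\infty$. Lemma~\ref{lem:KL} gives strong 0-GUAS.

Suppose that (\ref{eq:iiss}) holds, and take the system built from $(K,\rho_1,\delta)$. Apply the input of $P_k$ on each $(s_k,t_k)$, a value of norm $\delta$ at each $s_k$, and zero elsewhere. By (F1), there is a solution with $X(s_k)=(\zeta_k,r_k)$ for $k=K,\dots,1$. Therefore
\[
\alpha(r_1)\le\beta(2r_K,K-1)+K(\delta+\rho_2(\delta)).
\]
The sequence $(r_k)$ is bounded. Letting $\delta\to0$ and then $K\to\infty$ gives a contradiction.

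\emph{Step 5: case b).} Here the flow must perform the operations of Step~3. We use a vector field that converges in fixed time (cf.~\cite{Polyakov}). Let
\[
H(v)=\pi\big(|v|^{-1/2}+|v|^{1/2}\big)v,\qquad H(0)=0 .
\]
This is the continuous gradient of a convex function. Hence $\dot v=-H(v)/h$ has unique forward solutions, whose mutual distances do not increase. They all reach zero within time $h$, because $\int_0^\infty dr/(\sqrt r\,(1+r))=\pi$.

For each $K\ge2$, choose one realization with $\delta=\delta_K\le1/K$ as in Step~3. We build a system with state $X=(x,p,q)$, impulse times $t_K<\dots<t_1$ and jump map $(g_\lambda,0,0)$. On the two \emph{outer stages} $[0,t_K)$ and $[t_1,\infty)$, let $\dot X=-3H(X)$ and $h=1/3$. For the $k$th gap $[t_{k+1},t_k)$, put $h=\min\{1,t_k-t_{k+1}\}/3$. Divide the gap into three stages, the first and third of length $h$. In the first two, let $\dot X=-H(X-\Phi(X))/h$, where
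\begin{align*}
\Phi(X)&=(x,p,Q_{k+1}(x,p))&&\text{in the first stage},\\
\Phi(X)&=(A_k(q),W_{k+1}(q))&&\text{in the second stage}.
\end{align*}
In the third stage, let
\[
\dot x=\sat(|u|/\delta_K)(\zeta_k-\xi_k)/h,\qquad\dot p=\dot q=0 .
\]
This flow map satisfies the blanket assumption.

During each of the first two stages, $\Phi(X)$ is constant along solutions. In the first stage, $x$ and $p$ are constant. In the second, $\dot q=0$ whenever $q\in[0,r_{k+1}]$, so $W_{k+1}(q)$ is constant, and $A_k(q)=A_k(W_{k+1}(q))$. Thus $v=X-\Phi(X)$ obeys $\dot v=-H(v)/h$, and $X$ reaches $\Phi(X)$ within time $h$. By (F3), the transition maps within these stages and the outer stages fix the origin and have a common modulus.

The third stage is the identity under zero input. Otherwise it displaces $x$ by at most $\min\{\delta_K,h^{-1}\int|u|\}$. This bound tends to zero with $\int|u|$, uniformly over the family, since $\delta_K\to0$ and each system has finitely many gaps. An occurring flow step lies in the closure of one gap or one outer stage. Hence these steps are fault-free for $\nu(r)=r$.

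Take any initial time and any input. Within time $4/3$, and after meeting at most four stages and one jump, the solution has spent a full time $h$ in a second stage or an outer stage. At that moment it is zero, or it is a value of the second-stage map $\Phi$ of some gap $k$, with norm at most $3r_k+r_{k+1}$. Repeating this observation, we see that every state is reached from the initial state or from a fixed ball through at most four stages and one jump. Together with (\ref{eq:B}), this gives UBEBS.

Under zero input, a solution that has reached such a value in gap $k$ stays there until $t_k$. By (F2), the next first stage sets $q=0$, and the next second stage sets $X=0$. If $k=1$, the outer stage sets $X=0$. Only a bounded number of stages and jumps precede this moment, so (\ref{eq:GS}) holds again. Moreover, $|X|\le\gamma(3r_k+r_{k+1})$ once $\theta\ge3$, and $X=0$ once $\theta\ge L_k+5$. Strong 0-GUAS follows as in Step~4.

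Finally, let $2\le j\le K$ and start the $K$th system at time $t_j$ from $(y_j,r_j,0)$. Apply an input of norm $\delta_K$ in the third stages, the input value of $P_k$ at each $t_k$, and zero elsewhere. By (F1), $(x,p)(t_k)=(y_k,r_k)$ for $k=j,\dots,1$. So (\ref{eq:iiss}) would imply
\[
\alpha(r_1)\le\beta(R+r_j,j-1)+j\big(\rho_1(\delta_K)+\rho_2(\delta_K)\big).
\]
Letting $K\to\infty$ and then $j\to\infty$ gives a contradiction. \hfill\IEEEQED

\subsection{Explicit conditions and previous results}\label{sec:prev}

We now give conditions that can be checked on the maps. The inequalities in them are required for all $\lambda$ and, unless stated otherwise, all $t$.

\emph{Condition} (I). For all $R,\eta>0$ there are $\kappa\ge0$ and locally integrable $m_\lambda\ge0$, with $\int_t^{t+1}m_\lambda\le\eta$, such that for $\xi\in B_R$ and all $\mu$,
\[
|f_\lambda(t,\xi,\mu)-f_\lambda(t,\xi,0)|\le m_\lambda(t)+\kappa\nu(|\mu|).
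\]

\emph{Condition} (O$_R$). There are $\omega\in\K$ with $\int_0^1dv/\omega(v)=\infty$, and locally integrable $l_\lambda\ge0$ with $\sup_{\lambda,t}\int_t^{t+1}l_\lambda<\infty$, such that for $\xi,\zeta\in B_R$,
\begin{multline*}
\langle\xi-\zeta,f_\lambda(t,\xi,0)-f_\lambda(t,\zeta,0)\rangle\\
\le l_\lambda(t)\,|\xi-\zeta|\,\omega(|\xi-\zeta|).
\end{multline*}

\emph{Condition} (J$_R$). For each $\varepsilon>0$ there is $\delta>0$ such that $|g_\lambda(t,\zeta,\mu)-g_\lambda(t,\xi,0)|\le\varepsilon$ whenever $\zeta\in B_R$, $|\xi-\zeta|\le\delta$ and $|\mu|\le\delta$.

An \emph{$L$-chain} in a set $\NN\subset\R_{\ge0}$ is a finite subset whose consecutive points are at most $L$ apart. We call $\NN$ \emph{thin} if for each $L$ its $L$-chains have bounded diameter, and \emph{very thin} if they have bounded cardinality. For example, $\bigcup_k[k^2,k^2+1]$ is thin and $\{k^2:k\in\N\}$ is very thin. The next result is proved in the Appendix.

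\begin{prop}\label{prop:exp}
The flow steps of $\{f_\lambda\}$ are tame for $\nu$ if (I) and one of the following hold:
\begin{enumerate}[a)]
\item (O$_R$) holds for every $R$;
\item $f_\lambda(t,\xi,0)=F(\xi)$, where $F$ is continuous and $\dot z=F(z)$ has unique forward solutions;
\item $f_\lambda(t,0,0)=0$, the maps $f_\lambda(t,\cdot,0)$ are bounded on each ball uniformly in $(\lambda,t)$, (O$_{R_0}$) holds for some $R_0>0$, and every (O$_R$) holds for $t$ outside a thin set.
\end{enumerate}
The maps $\{g_\lambda\}$ are tame if (J$_{R_0}$) holds for some $R_0>0$ and every (J$_R$) holds for $t$ outside a very thin set.
\end{prop}

The theorems of \cite{HMC,HM20} follow. Both assume that $|f_\lambda(t,\xi,\mu)|\le N_f(|\xi|)(1+\nu_f(|\mu|))$, with $N_f$ nondecreasing, and that both maps are continuous in $\mu$ at $0$, uniformly in $(\lambda,t)$ and in $\xi\in B_R$. Take $\nu\ge\nu_f$. The left side of (I) is then at most $\eta$ for $|\mu|$ below some $\delta>0$, and at most $N_f(R)(1+2/\nu(\delta))\nu(|\mu|)$ otherwise. Thus (I) holds with $m_\lambda\equiv\eta$. The Lipschitz hypothesis gives (O$_R$) with $\omega(v)=v$. The continuity hypotheses on $g_\lambda$ give (J$_R$). The growth bound on the jump map assumed in those papers is not needed, and the gain $\rho_2$ need not be enlarged.

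Continuous time-invariant maps satisfy the above growth and input-continuity hypotheses, as well as (J$_R$). For such maps, item b) gives (\ref{eq:char}) over any set of impulse-time sequences, provided only that the zero-input flow has unique forward solutions.

\begin{remark}
Item c) also covers systems that violate the continuity assumption of \cite[Assumption~1]{MRH}. Take a scalar system without impulses, with $f=\min\{kv,\sqrt v\}+\mu$, $v=\sat(\xi-1)$, on each $[k^2,k^2+1]$, and $f=-\xi+\mu$ at other times. Start from $x(k^2)=1$. The zero input gives $x(k^2+1)=1$. A constant input $\eta>0$ gives $v\ge\min\{1,\eta/2\}$ after half a unit of time, and hence $x(k^2+1)\ge17/16$ for all large $k$, however small $\eta$ is. We do not claim to contain \cite{MRH}, whose hypothesis concerns whole trajectories and whose state space may be infinite-dimensional. \mer
\end{remark}

The Osgood condition is sharp even for one scalar system with time-invariant maps and one impulse-time sequence.

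\begin{prop}\label{prop:sharp}
Let $\omega\in\K$ be concave, with $c=\int_0^1dv/\omega(v)<\infty$. Let $\tau_0=0$ and $\tau_k-\tau_{k-1}=h_k=k/(k+1)$. The system
\begin{align*}
\dot x&=c\,\omega(\sat(x-1)),\\
x(\tau_k)&=\sat\big(1-|x(\tau_k^-)-2|\big)+u(\tau_k),\quad k\ge1,
\end{align*}
has a bounded flow map with modulus $c\,\omega$ and a globally Lipschitz jump map. It is strongly 0-GUAS and UBEBS, but not strongly iISS.
\end{prop}
\begin{IEEEproof}
The modulus follows from the subadditivity of $\omega$. States below $1$ are at rest under the flow. The largest flow solution $\psi$ from $1$ is given by $\int_0^{\psi(h)-1}dv/\omega(v)=ch$ for $h\le1$. Thus $\psi(h_k)<2$ and $\psi(h_k)\uparrow2$.

Under zero input, the state lies in $[0,1]$ after one jump, lies in $[0,1)$ after two, and is zero after three. It therefore vanishes once $\theta\ge6$. If $|x(s)|<1$, it is constant until the first jump and zero afterwards. With $\rho_2(r)=r$, every solution satisfies
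\[
|x(t)|\le\max\{|x(s)|,1+E(s,t)\}+c\,\omega(1).
\]
These facts give strong 0-GUAS and UBEBS.

Now let $u(\tau_k)=2-\psi(h_k)$, and $u=0$ elsewhere. There is a solution with $x(\tau_k)=1$ for all $k$. On $[\tau_k,\tau_{k+N}]$, estimate (\ref{eq:iiss}) would give $\alpha(1)\le\beta(1,N)+N\rho_2(2-\psi(h_k))$. Letting $k\to\infty$ and then $N\to\infty$ yields a contradiction.
\end{IEEEproof}

\section{Conclusions}

For finite-dimensional impulsive systems with tame flows and jumps, strong iISS is equivalent to strong 0-GUAS together with UBEBS. Under the growth bound (\ref{eq:B}), tameness is the weakest condition on either map that guarantees this for every tame choice of the remaining dynamics, when families of systems and added states are allowed. An individual system may still be strongly iISS without being tame. Whether the added states in Theorem~\ref{thm:nec} can always be avoided, as in Proposition~\ref{prop:sharp}, is not settled here.

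\appendix

\subsection{Proof of Proposition~\ref{prop:exp}}

We first prove a comparison estimate by Bihari's argument \cite{Bihari}. Assume (I) and (O$_R$), and let $\varepsilon>0$. We claim that there is $\delta>0$ such that, if $x$ is a flow step on $[s,t]$ of cost at most $\delta$ and $z$ solves the zero-input flow equation with $|z(s)-x(s)|\le\delta$, then
\begin{equation}\label{eq:bih}
|x-z|<\varepsilon\quad\text{as long as both remain in }B_R .
\end{equation}
Let $\bar l$ bound the integrals of $l_\lambda$ over unit intervals, and choose $b\in(0,\varepsilon)$ with $\int_b^\varepsilon dv/\omega(v)>\bar l$. Apply (I) with $\eta=b/2$, and put $\delta=b/(2+2\kappa)$. Almost everywhere, $e=|x-z|$ satisfies $\dot e\le l_\lambda\omega(e)+m_\lambda+\kappa\nu(|u|)$. Hence
\[
e(\tau)\le y(\tau):=b+\int_s^\tau l_\lambda\,\omega(e).
\]
Since $\dot y\le l_\lambda\omega(y)$, we obtain $\int_b^{y(\tau)}dv/\omega(v)\le\bar l$, so that $y(\tau)<\varepsilon$. This proves the claim. Condition (O$_R$) was used only on $[s,t]$.

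\emph{Item a).} For a step in $B_R$, apply (\ref{eq:bih}) on $B_{R+1}$ with $\varepsilon<\min\{1,d\}$. Then $z$ cannot reach the boundary of $B_{R+1}$. It exists on $[s,t]$ and ends within $d$ of $x(t)$. The flow steps are thus fault-free.

\emph{Item b).} Suppose that there are $(R,d,1/i)$-faults $x_i$ in $B_R$ for all $i$. Shift their intervals to $[0,h_i]$. Choose $\xi_i$ within $1/i$ of $x_i(0)$ such that no zero-input solution from $\xi_i$ is within $d$ of $x_i(h_i)$ at time $h_i$. By (I), $\int_0^{h_i}|\dot x_i-F(x_i)|\to0$.

Let $\tilde F$ be bounded, continuous and equal to $F$ on $B_{R+1}$. Extend $x_i$ to $[0,1]$ by a solution of $\dot z=\tilde F(z)$, and let $z_i$ solve this equation on $[0,1]$ from $\xi_i$. By the Arzel\`a--Ascoli theorem, along a subsequence $h_i\to h$, and $x_i$ and $z_i$ converge uniformly to solutions $x$ and $z$ of $\dot z=\tilde F(z)$ with $x(0)=z(0)$. Since $|x|\le R$ on $[0,h]$, forward uniqueness gives $x=z$ there. Hence $\sup_{[0,h_i]}|x_i-z_i|\to0$. For large $i$, the function $z_i$ stays in $B_{R+1}$ on $[0,h_i]$, solves $\dot z=F(z)$ there, and ends within $d$ of $x_i(h_i)$. This contradicts the choice of $\xi_i$, so the flow steps are fault-free.

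\emph{Item c).} Apply (\ref{eq:bih}) on $B_{R_0}$ with $z\equiv0$ and $\varepsilon=R_0/2$. We obtain $\delta_0>0$ such that steps starting in $B_{\delta_0}$ with cost at most $\delta_0$ stay in $B_{R_0/2}$. Applying (\ref{eq:bih}) again with $\varepsilon<\min\{d,R_0/2\}$ shows that, for each $d$, there are no $(\delta_0,d,\delta)$-faults when $\delta$ is small. This excludes (P2) and (P3).

Now fix $R$ and a constant pattern $(r,d,L)$, where we may assume $d<1$. By the proof of item a), for small $\delta$ the interval of every $(r,d,\delta)$-fault in $B_R$ meets the thin set $\NN$. Let $V>0$ bound $|f_\lambda(t,\cdot,0)|$ on $B_{R+1}$, put $h=d/(4V)$, and apply (I) with $\eta=d/4$. If $(1+\kappa)\delta\le d/4$, a step in $B_R$ of duration at most $h$ and cost at most $\delta$ satisfies
\[
D_\delta\le\delta+2Vh+\eta+\kappa\delta\le d .
\]
So every such fault lasts longer than $h$. Pick a point of $\NN$ in each interval of a $\delta$-realization of length $K$. These points form an $(L+2)$-chain of diameter at least $(K-2)h$. For large $K$ this contradicts thinness, which excludes (P1).

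\emph{Jump maps.} Whenever (J$_R$) applies to a jump step of cost at most $\delta$, we have $D_\delta\le\delta+\varepsilon$. Thus (J$_{R_0}$) excludes (P2) and (P3). For small $\delta$, the times of a $\delta$-realization in $B_R$ of a constant pattern $(r,d,L)$ of length $K$ form an $L$-chain of $K$ points in the very thin set. This is impossible for large $K$, which excludes (P1). \hfill\IEEEQED

\end{document}
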